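# The critical condition number of accelerated gradient methods with enlarged step sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The modified and hybrid accelerated gradient methods scale the gradient by a curvature estimate, run a backtracking line search, and enlarge the accepted step. We ask for which condition numbers convergence survives when the enlarged point is not tested. Let the enlargement factor be $1+\alpha$, let $\sigma$ be the Armijo constant, and fix the backtracking ratio. We prove R-linear convergence on smooth strongly convex functions whose condition number is at most a constant multiple of $\max\{\alpha^{-2/3},\sigma^{1/3}\alpha^{-1},\sigma^{5/3}\alpha^{-2}\}$. For sufficiently small $\alpha,\sigma$ with $\alpha\ge\sigma\exp(-\sigma^{-1/3})$, and with the dimension unrestricted, periodic orbits show that this bound is sharp. It is sharp up to a constant factor outside one intermediate range, in which a gap of the square root of a logarithm remains. For the parameter values used in the published experiments, three methods of this class are shown to cycle on functions of one variable with condition number below 8.

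**KEYWORDS** Unconstrained optimization; gradient-descent methods; line search; over-relaxation; periodic orbits

**MATHEMATICS SUBJECT CLASSIFICATIONS** 65K05; 90C25; 90C30

## 1. Introduction and overview of related results

This paper concerns the global convergence of a family of gradient methods for the problem

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$

We assume that $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient $g=\nabla f$, where $\mu>0$. The minimizer is $x^*$, the condition number is $\kappa=L/\mu$, and $g_k=g(x_k)$.

The *SM* method of Stanimirović and Miladinović [13] is the iteration

$$x_{k+1}=x_k-t_k\gamma_k^{-1}g_k. \tag{2}$$

The step size $t_k$ is found by backtracking along $-\gamma_k^{-1}g_k$, with Armijo constant $\sigma\in(0,1/2)$ and ratio $\beta\in(0,1)$. The acceleration parameter comes from Taylor's formula:

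$$\gamma_{k+1}=\Gamma(x_k,x_{k+1}),\qquad \Gamma(u,v)=2\,\frac{f(v)-f(u)-g(u)^T(v-u)}{\|v-u\|^2}. \tag{3}$$

Petrović et al. [10] combined (2) with the Picard–Mann process and obtained the hybrid method *HSM*. Ivanov, Stanimirović, Milovanović, Djordjević and Brajević [7] replaced $t_k$ by $t_k+t_k^2-t_k^3$, which gives the modified method *MSM* and its hybrid *HMSM*. All three have the form

$$x_{k+1}=x_k-c(t_k)\,t_k\gamma_k^{-1}g_k. \tag{4}$$

Here $c(t)=1+\alpha$ for *HSM*, $c(t)=1+t-t^2$ for *MSM*, and $c$ is the product of these two for *HMSM*. The number $\alpha\in(0,1)$ is called the correction parameter.

The convergence proofs in [7] apply the exit inequality of the line search to the enlarged step. This is justified if the line search is run on the enlarged step, and the method is then monotone. We follow instead the order in which the transformations are defined: $t_k$ is the step size of the underlying *SM* method, and the enlargement comes afterwards. The new iterate has then passed no test, and $f$ may increase. We ask how ill-conditioned $f$ must be before this destroys convergence.

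Fix $\beta$. The *critical condition number* $\kappa^*(\alpha,\sigma)$ is the infimum of $L/\mu$ over all dimensions and all $f\in\mathcal F_{\mu,L}$ on which *HSM* fails to converge to $x^*$ from some initial point. We compare it with

$$\Phi(\alpha,\sigma)=\max\left\{\frac1{\alpha^{2/3}},\ \frac{\sigma^{1/3}}{\alpha},\ \frac{\sigma^{5/3}}{\alpha^2}\right\}. \tag{5}$$

On quadratic functions, $\gamma_k^{-1}$ is a Barzilai–Borwein step size [1]. Convergence of that method on strictly convex quadratics was proved in [11], its R-linear rate in [4], and its sharp asymptotic rate in [15]. Relaxed steepest descent on quadratics was studied in [12]. For nonquadratic functions, Burdakov, Dai and Huang [2] found a strongly convex example on which the Barzilai–Borwein method cycles when no line search is used. Untested extrapolation of gradient descent with fixed step sizes is analysed in [8,9]. We know of no earlier estimate of the condition number at which enlarging an accepted backtracking step causes failure.

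Two techniques are borrowed. Our division into good and bad steps resembles the count of successful iterations in trust-region methods [3]. We certify cycles by the interpolation theorem of Taylor, Hendrickx and Glineur [14], as was done for methods with constant coefficients in [5,6].

The main results are the following.

1. The bound $\kappa^*\ge(\beta/560)^2\,\Phi$ holds for all parameter values.
2. For sufficiently small $\alpha,\sigma$ with $\alpha\ge\sigma\exp(-\sigma^{-1/3})$, the order of $\kappa^*$ is exactly $\Phi$, except possibly when $\sigma^{4/3}/\sqrt{\ln(1/\sigma)}<\alpha<\sigma$. In that range the bounds differ by a factor of order at most $\sqrt{1+\ln(\sigma/\alpha)}$.
3. In one variable, $\alpha<\sigma$ guarantees convergence for every condition number.
4. For the values $\sigma=10^{-4}$, $\beta=0.8$, $\alpha=0.1$ used in [7], each of *MSM*, *HSM* and *HMSM* has an orbit of period three on a function of one variable with $\kappa<8$.

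Section 2 states the algorithm and its basic properties. Section 3 proves convergence, and Section 4 constructs the cycles. The explicit examples are in Section 5, and Section 6 contains concluding remarks.

## 2. Enlarged SM methods

We say that a point $v=x-s\,g(x)$, $s>0$, *passes the test at $x$* if

$$f(v)\le f(x)+\sigma\,g(x)^T(v-x). \tag{6}$$

---

**Algorithm 2.1** The enlarged *SM* method.

**Require:** $f$, $x_0$, numbers $\sigma\in(0,1/2)$ and $\beta\in(0,1)$, and a function $c\ge1$.

1. Set $k=0$ and $\gamma_0=1$.
2. If $g_k=0$, stop.
3. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which $x_k-t\gamma_k^{-1}g_k$ passes the test at $x_k$.
4. Compute $x_{k+1}$ by (4) and $\gamma_{k+1}$ by (3).
5. Increase $k$ by one and return to step 2.

---

Put

$$s_k=t_k/\gamma_k,\qquad y_k=x_k-s_kg_k,\qquad d_k=s_k\|g_k\|,\qquad \Delta_k=f(x_k)-f(x^*).$$

Thus $y_k$ is the tested point. If $c\le1+\alpha$, then $\|x_{k+1}-y_k\|\le\alpha d_k$.

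We use the standard inequalities

$$\frac\mu2\|x-x^*\|^2\le f(x)-f(x^*),\qquad \frac{\|g(x)\|^2}{2L}\le f(x)-f(x^*)\le\frac{\|g(x)\|^2}{2\mu}, \tag{7}$$

together with $f(x-sg(x))\le f(x)-\frac s2\|g(x)\|^2$ for $0<s\le1/L$.

An index $k\ge1$ is called *good* if $s_k\gamma_{k+1}\le3/2$, and *bad* otherwise. Lemma 2.1 shows that every step either gives a decrease independent of $\sigma$ or reduces the next step size.

**Lemma 2.1:** *Let $f\in\mathcal F_{\mu,L}$ and $k\ge1$. Then*

$$\beta/L\le s_k\le1/\mu. \tag{8}$$

*If $k$ is bad, then $s_{k+1}<\frac23s_k$. If $k$ is good and $c\le7/6$, then*

$$f(x_k)-f(x_{k+1})\ge\tfrac18s_k\|g_k\|^2. \tag{9}$$

**Proof:** By (3), $\mu\le\gamma_k\le L$. Hence $s_k\le1/\mu$, and $s_k\ge1/L$ when $t_k=1$. If $t_k<1$, the step size $s_k/\beta$ was rejected, so it exceeds $1/L$. This proves (8).

For a bad index, $s_{k+1}\le1/\gamma_{k+1}<\frac23s_k$. Finally, with $c_k=c(t_k)$, formula (3) can be written as

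$$f(x_k)-f(x_{k+1})=c_k\left(1-\tfrac12c_ks_k\gamma_{k+1}\right)s_k\|g_k\|^2,$$

which gives (9) for a good index. ■

**Remark 2.1:** By convexity, the step sizes that pass the test form an interval with left endpoint $0$. Consequently, backtracking returns a given power $t$ of $\beta$ as soon as two facts hold. First, the trial point for $t$, or a farther point on the same ray, passes the test. Second, either $t=1$ or the trial point for $t/\beta$ fails it.

## 3. Convergence analysis

In Lemmas 3.1 and 3.2 we assume that $f\in\mathcal F_{\mu,L}$, that $1\le c\le1+\alpha\le7/6$, and that the algorithm does not stop.

By Lemma 2.1, the indices $k\ge1$ split into consecutive *blocks* $\{a,\dots,b\}$ in which $b$ is the only good index. Each block has at most

$$m=1+\lfloor\log_{3/2}(\kappa/\beta)\rfloor$$

elements, and

$$s_l\le(2/3)^{l-k}s_k\qquad(a\le k\le l\le b). \tag{10}$$

Fix a block. Let $\delta_k=f(x_k)-\min\{f(y_k),f(x_{k+1})\}$ for $a\le k<b$, and let $\delta_b=f(x_b)-f(x_{b+1})$. The total decrease and the total rise in the block are

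$$D=\sum_{k=a}^b\delta_k,\qquad R=\sum_{k=a}^{b-1}\max\{f(x_{k+1})-f(y_k),0\}.$$

These definitions give

$$\Delta_{b+1}=\Delta_a-D+R,\qquad \Delta_k\le\Delta_b+D,\qquad \Delta_k\le\Delta_a+R\qquad(a\le k\le b). \tag{11}$$

From (6), (8), (9) and $\sigma<1/2$ we also have

$$D\ge\frac\sigma4s_k\|g_k\|^2\quad(a\le k\le b),\qquad D\ge\frac{\beta\|g_b\|^2}{8L}. \tag{12}$$

Let $d$ and $G$ be the maxima of $d_k$ and $\|g_k\|$ over $a\le k\le b$. The first lemma bounds the rise independently of the length of the block.

**Lemma 3.1:** *The inequality $R\le7\alpha\,dG$ holds.*

**Proof:** Convexity gives

$$f(x_{k+1})-f(y_k)\le g_{k+1}^T(x_{k+1}-y_k)\le\alpha d_k\|g_{k+1}\|.$$

We divide the products $d_k\|g_{k+1}\|$, $a\le k<b$, into three classes.

If $s_{k+1}\ge d/G$, the product is at most $d^2/s_{k+1}$. By (10), these products sum to at most $3dG$.

If $s_k\le d/G$, the product is at most $s_kG^2$. These products also sum to at most $3dG$.

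At most one index satisfies $s_{k+1}<d/G<s_k$, and its product is at most $dG$. ■

The second lemma bounds $d$ and $G$ in terms of the decrease.

**Lemma 3.2:** *The following inequalities hold:*

$$\mu d^2\le\frac{40D}\beta\min\{\kappa,\sigma^{-1}\},\qquad \frac{G^2}L\le\frac{40D}\beta\min\{\kappa,\sigma^{-2/3}\}. \tag{13}$$

**Proof:** By (7) and (12), $\Delta_b\le4\kappa D/\beta$. Then (11) gives $\Delta_k\le5\kappa D/\beta$ throughout the block. Since $f(y_k)\le f(x_k)$, both $x_k$ and $y_k$ lie within $\sqrt{2\Delta_k/\mu}$ of $x^*$. Hence $\mu d_k^2\le8\Delta_k$. Also $\|g_k\|^2/L\le2\Delta_k$. This proves the two bounds containing $\kappa$.

Next, (8) and (12) give $\mu d_k^2\le s_k\|g_k\|^2\le4D/\sigma$.

It remains to prove the bound containing $\sigma^{-2/3}$. Put $T=G^2/L$. We may assume $D<T/4$, since otherwise the bound is immediate. Choose $k$ in the block with $\|g_k\|=G$, and put $M=Ls_k\ge\beta$. By (12),

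$$D\ge\sigma MT/4. \tag{14}$$

The point $z=x_k-g_k/L$ satisfies $f(z)\le f(x_k)-T/2$. Together with (11), this gives $f(x_b)-f(z)\ge T/4$. On the other hand, (10) implies

$$\|x_b-z\|\le\frac GL+\frac76\,G\sum_{l=k}^{b-1}s_l\le\left(1+\frac72M\right)\frac GL\le\frac{5MG}{\beta L}.$$

By convexity, $\|g_b\|\,\|x_b-z\|\ge f(x_b)-f(z)$, so $\|g_b\|\ge\beta G/(20M)$. The second inequality in (12) now yields

$$D\ge\frac{\beta^3T}{3200M^2}. \tag{15}$$

Multiplying (15) by the square of (14) eliminates $M$ and gives $D^3\ge\beta^3\sigma^2T^3/51200$. Since $51200<40^3$, the bound follows. ■

Theorem 3.1 combines the two lemmas. It allows the enlargement factor to vary from step to step.

**Theorem 3.1:** *Let $f\in\mathcal F_{\mu,L}$ and $1\le c\le1+\alpha$, where*

$$\alpha\le\frac\beta{560}\max\left\{\kappa^{-3/2},\ \sigma^{1/3}\kappa^{-1},\ \sigma^{5/6}\kappa^{-1/2}\right\}. \tag{16}$$

*Then Algorithm 2.1 either stops at $x^*$ or satisfies*

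$$\Delta_k\le2\left(1-\frac\beta{10\kappa}\right)^{\lfloor(k-1)/m\rfloor}\Delta_1\qquad(k\ge1).$$

*In particular, $\kappa^*(\alpha,\sigma)\ge(\beta/560)^2\,\Phi(\alpha,\sigma)$ for all parameter values.*

**Proof:** Condition (16) implies $\alpha\le1/6$. By Lemmas 3.1 and 3.2, every block satisfies

$$R\le\frac{280\,\alpha}\beta\,D\sqrt{\kappa\,\min\{\kappa,\sigma^{-1}\}\min\{\kappa,\sigma^{-2/3}\}}\le\frac D2.$$

The proof of Lemma 3.2 showed that $D\ge\beta\Delta_a/(5\kappa)$. Therefore

$$0\le\Delta_{b+1}\le\Delta_a-\frac D2\le\left(1-\frac\beta{10\kappa}\right)\Delta_a.$$

It follows that $R\le D/2\le\Delta_a$, so $\Delta_k\le2\Delta_a$ inside the block. The index $k$ is preceded by at least $\lfloor(k-1)/m\rfloor$ complete blocks, which proves the rate. Finally, $\kappa\le(\beta/560)^2\Phi$ implies (16). ■

**Remark 3.1:** The factor $\gamma_k^{-1}$ is essential. Suppose that $\gamma_k$ is replaced by $1$ and $c=1+\alpha$, which gives the *HGD* method of [7]. For $f(x)=(1-\sigma)x^2$, the value $t=1$ is accepted and $x_{k+1}=(1-2(1+\alpha)(1-\sigma))x_k$. Thus *HGD* fails already at $\kappa=1$ whenever $\alpha\ge\sigma/(1-\sigma)$. For *HSM*, the first term in (16) is independent of $\sigma$.

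In one variable, a small enlargement is harmless for every condition number.

**Theorem 3.2:** *Let $n=1$, $f\in\mathcal F_{\mu,L}$ and $1\le c\le1+\alpha$ with $\alpha<\sigma$. Then Algorithm 2.1 stops at $x^*$ or converges to $x^*$.*

**Proof:** Call step $k\ge1$ a crossing if $x^*$ lies strictly between $x_k$ and $x_{k+1}$. By (8), any other step multiplies the distance to $x^*$ by at most $1-\beta/\kappa$. We may therefore assume that there are infinitely many crossings.

Let $k<l$ be consecutive crossings. By symmetry, suppose that $x_{k+1}\le x_l<x^*<x_k$.

If $f(y_l)\ge f(y_k)$, then (6) and convexity give

$$\sigma|g_l|d_l\le f(x_l)-f(y_k)\le|g_l|(y_k-x_l)\le\alpha|g_l|d_k.$$

If $f(y_l)<f(y_k)$, then

$$g_k(y_l-x_k)\le f(y_l)-f(x_k)<-\sigma g_kd_k.$$

Thus $y_l<x_k-\sigma d_k$, and $d_l=y_l-x_l<(1+\alpha-\sigma)d_k$.

In both cases $d_l\le\max\{\alpha/\sigma,\,1+\alpha-\sigma\}\,d_k$, and this factor is less than one. Since $|x_j-x^*|\le(1+\alpha)d_k$ for $k<j\le l$, the sequence converges to $x^*$. ■

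## 4. Cycles of the HSM method

### 4.1. Auxiliary results

We first restate the interpolation theorem in the form needed here.

**Proposition 4.1 ([14, Lemma 1 and Corollary 1]):** *Let $L>1$, and let numbers $f(u)$ and vectors $g(u)$ be prescribed on a finite set $Z\subset\mathbb R^n$. Put*

$$B(u,v)=f(v)-f(u)-g(u)^T(v-u)-\tfrac12\|v-u\|^2.$$

*These data are the values and gradients of a function in $\mathcal F_{1,L}$ if and only if*

$$B(u,v)\ge\frac{\|g(v)-g(u)-(v-u)\|^2}{2(L-1)}\qquad(u,v\in Z). \tag{17}$$

The next lemma allows us to take the counterexamples infinitely differentiable.

**Lemma 4.1:** *Let $f\in\mathcal F_{\mu,L}$, let $Z$ be finite, and let $0<\eta<\mu$. Some $C^\infty$ function in $\mathcal F_{\mu-\eta,L+\eta}$ has the same values and gradients as $f$ on $Z$.*

**Proof:** The mollifications $f_\delta$ belong to $\mathcal F_{\mu,L}$ and converge to $f$ locally in $C^1$. For $u\in Z$, choose smooth functions $\chi_u$ with disjoint compact supports and with $\chi_u=1$ near $u$. Add to $f_\delta$ the function

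$$\sum_{u\in Z}\chi_u(x)\left[(f-f_\delta)(u)+\nabla(f-f_\delta)(u)^T(x-u)\right].$$

This restores the data on $Z$, and the Hessian of the correction tends uniformly to zero as $\delta\to0$. ■

The orbit will follow a polygon whose edges double in length before it returns to the origin. Let $N\ge1$, and let $w_0,\dots,w_N,\nu$ be orthonormal. Define

$$r_j=2^{j-N},\qquad z_j=r_j(w_0+2w_j)\quad(1\le j\le N),\qquad z_0=z_{N+1}=0,\qquad r_0=r_1.$$

For $0\le i,j\le N$, put

$$\ell_j=\|z_{j+1}-z_j\|,\qquad e_j=(z_{j+1}-z_j)/\ell_j,\qquad r_{ij}=\max\{r_i,r_j\}\le1.$$

We work in the span of $z_1,\dots,z_N,\nu$, which has dimension $N+1$.

**Lemma 4.2:** *For $0\le i,j\le N$ with $i\ne j$,*

$$2r_j\le\ell_j\le5r_j,\qquad e_j^T(z_i-z_j)\ge r_{ij}/5,\qquad \tfrac12\|z_i-z_j\|^2\le5r_{ij}^2.$$

**Proof:** We have $\ell_j=\sqrt5\,r_j$ for $j\in\{0,N\}$, and $\ell_j=\sqrt{21}\,r_j$ otherwise. The last inequality follows from $z_i^Tz_j\ge0$ and $\|z_j\|^2\le5r_j^2$.

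For the middle inequality it suffices to show that $(z_{j+1}-z_j)^T(z_i-z_j)\ge r_jr_{ij}$. For $j=0$ the left side is at least $r_1r_i$, and for $j=N$ it is at least $4$. For $0<j<N$ it equals

$$3r_j^2+r_j(w_0+4w_{j+1}-2w_j)^Tz_i.$$

The second term vanishes for $i=0$ and is at least $r_jr_i$ for the other $i\ne j$. ■

### 4.2. Construction of the cycle

Theorem 4.1 is the counterpart of Theorem 3.1. The orbit in its proof stays almost on one level set. On the return to $z_0$, the enlargement climbs a slope of size $P$ and gains a height of order $\alpha P$. This gain pays for all the decreases along the polygon.

A long step with almost no decrease roughly halves the next trial step size. We therefore insert two very short steps at each of $z_1,\dots,z_N$, which reset the acceleration parameter to $1$ at little cost.

**Theorem 4.1:** *For every $\beta\in(0,1)$ there are positive constants $\varepsilon,\tau_0,C$ with the following property. Suppose that*

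$$\tau:=\max\{\alpha,\sigma\}\le\tau_0,\qquad \alpha\ge\sigma\exp(-\sigma^{-1/3}),$$

*and let $N$ be the least positive integer with $2^{1-N}\sigma\le\varepsilon\alpha$. Then HSM has an orbit of period $3N+1$ on a $C^\infty$ function $f\in\mathcal F_{\mu,L}$ of $N+1$ variables, where*

$$\frac L\mu\le C\left(\frac{\sqrt N\,\tau^{1/3}}\alpha+\frac{\tau^{5/3}}{\alpha^2}\right). \tag{18}$$

*In particular, two variables suffice when $\sigma\le\varepsilon\alpha$.*

**Proof:** The number $\varepsilon\in(0,1)$ is chosen in Step 3. Constants in $O(\cdot)$ depend only on $\beta$. The notation $o(\cdot)$ refers to $\tau\to0$ with $\beta,\varepsilon$ fixed, and is uniform in all other quantities. Every estimate is asserted for $\tau$ sufficiently small in terms of $\beta$ and $\varepsilon$.

Put $\omega=1+\alpha$ and $\lambda=1/(\omega\beta)$. Then $\lambda-1$ is bounded below by a positive constant.

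*Step 1. Choice of the scales.* Let $r=r_1=2^{1-N}$ and $\theta=\alpha/r$. The definition of $N$ and the lower bound on $\alpha$ give

$$\sigma r\le\varepsilon\alpha,\qquad \tau\le\theta\le2\tau/\varepsilon,\qquad N\le2\sigma^{-1/3}. \tag{19}$$

Define

$$P=\frac{\sqrt N}{\theta^{1/3}}+\frac1r,\qquad \Lambda=\frac{P\theta^{2/3}}{\varepsilon\alpha},\qquad H=\frac{P^2}\Lambda.$$

Then $P\to\infty$, $\Lambda\to\infty$, and

$$\frac H{Pr}=\frac P{\Lambda r}=\varepsilon\theta^{1/3}=o(1),\qquad \frac{\alpha P}H=\frac{\theta^{2/3}}\varepsilon=o(1). \tag{20}$$

For $1\le j\le N$, choose $t_j\in\{1,\beta,\dots\}$ so that

$$G_j:=\frac{\ell_j}{\omega t_j}\in\left[50+\frac H{r_j},\ \frac1\beta\left(50+\frac H{r_j}\right)\right].$$

This is possible because $\ell_j\le5$. By (20), $G_j=o(P)$.

Introduce a parameter $\gamma\in I=[G_N/\ell_N,\,3G_N/\ell_N]$. Choose $t_0\in\{1,\beta,\dots\}$, independently of $\gamma$, so that

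$$G_0:=\frac{\gamma\ell_0}{\omega t_0}\in[P,3P/\beta]\qquad\text{for all }\gamma\in I.$$

This is possible because $\ell_0\le\ell_N$ and $G_N<P$. For every $0\le j\le N$ we now have $G_j\ge50$ and $G_jr_j\ge H$.

The total decrease along the polygon will be controlled by the estimate

$$\sigma\sum_{j=0}^NG_jr_j+\frac1\Lambda\sum_{j=1}^NG_j^2
=O\!\left(\sigma Pr+\sigma+\sigma NH+\frac N\Lambda+\frac{H^2}{\Lambda r^2}\right)=O(\varepsilon\alpha P). \tag{21}$$

To check the last equality, divide the five terms by $\varepsilon\alpha P$. The quotients are

$$\frac{\sigma r}{\varepsilon\alpha}\le1,\qquad \frac\sigma{\varepsilon\alpha P}\le1,\qquad \frac{N\sigma}{\theta^{2/3}}\le2,\qquad \frac N{P^2\theta^{2/3}}\le1,\qquad \varepsilon^2\le1.$$

Finally, for $1\le j\le N$ put $\hat\gamma_j=2(1-\sigma)G_{j-1}/\ell_{j-1}$. This number is $O(P/r)=o(\Lambda)$, and it varies by at most a factor of $3$ as $\gamma$ ranges over $I$. Hence we can choose $t_j'\in\{1,\beta,\dots\}$, independently of $\gamma$, so that

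$$h_j:=\frac{\omega t_j'G_j}{\hat\gamma_j}\in\left[\frac{\beta G_j}{3\Lambda},\ \frac{G_j}\Lambda\right]. \tag{22}$$

In particular, $h_j=o(r_j)$ and $h_j=o(G_j)$.

*Step 2. The prescribed data.* Set $a_0=z_0$, $f(z_0)=0$ and $g(z_0)=-G_0e_0$. For $j=1,\dots,N$ in turn, put

$$f(z_j)=f(a_{j-1})+\sigma\,g(a_{j-1})^T(z_j-a_{j-1}), \tag{23}$$

and prescribe data at the four points $z_j,p_j,q_j,a_j$ of Table 1. We call these points *group $j$*.

**Table 1.** The data in group $j\ge1$, with the index $j$ omitted.

| Point | Value | Gradient |
|---|---|---|
| $z$ | given by (23) | $-G(e+\nu)$ |
| $p=z+h(e+\nu)$ | $f(z)-\frac32Gh$ | $-G'e'$ |
| $q=z+\lambda h(e+\nu)$ | $f(z)$ | $-Ge+\frac{\lambda+1}{\lambda-1}G\nu$ |
| $a=p+h'e'$ | $f(p)-G'h'+\frac12h'^2$ | $-(G'-h')e'$ |

The primed quantities in the table are

$$\ell'=\|z_{j+1}-p\|,\qquad e'=\frac{z_{j+1}-p}{\ell'},\qquad G'=\frac{G\ell'}{\ell+2\omega h(1-\ell/G)},\qquad h'=\frac{2\omega hG'}G.$$

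They satisfy $e'=e+o(1)$, $G'=(1+o(1))G$ and $h'=(2+o(1))h$.

The definition of $G'$ gives $(\ell/G)(G'-h')=\ell'-h'$. Hence

$$z_{j+1}=a_j-\frac{\ell_j}{G_j}\,g(a_j)\qquad(0\le j\le N), \tag{24}$$

where the case $j=0$ is immediate. Substitution in (3) gives

$$\Gamma(a_{j-1},z_j)=\hat\gamma_j,\qquad \Gamma(z_j,p_j)=\frac{G_j}{2h_j},\qquad \Gamma(p_j,a_j)=1\qquad(1\le j\le N). \tag{25}$$

The decrease in (23) is $O(\sigma G_{j-1}r_{j-1})$, and the decrease inside group $j$ is $O(G_j^2/\Lambda)$. By (21), all values prescribed so far are $O(\varepsilon\alpha P)$.

*Step 3. Closing the orbit.* We have $|f(a_N)|=o(H)$, $H\le G_N$ and $\|a_N\|=\ell_N+o(1)$. Therefore (24) yields

$$\Gamma(a_N,z_0)=\frac{2G_N}{\ell_N}-\frac{2f(a_N)}{\|a_N\|^2}=(2+o(1))\frac{G_N}{\ell_N}\in I.$$

The left side depends continuously on $\gamma\in I$. By the intermediate value theorem, we can fix $\gamma$ so that

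$$\Gamma(a_N,z_0)=\gamma. \tag{26}$$

The tested point of the step from $a_N$ to $z_0$ is

$$y=a_N+\omega^{-1}(z_0-a_N)=(\alpha/\omega)a_N.$$

Let *group $0$* consist of $z_0$ and $y$, and prescribe

$$f(y)=-G_0e_0^Ty+\tfrac12\|y\|^2,\qquad g(y)=-G_0e_0+y.$$

Then $\|y\|=O(\theta r)=o(r_0)$ and $f(y)=O(\alpha P)$. Lemma 4.2 gives $e_0^Ta_N\ge\frac15-o(1)$, so $f(y)\le-\alpha P/6$. On the other hand, (21) gives

$$f(a_N)+\sigma g(a_N)^T(y-a_N)\ge-C_1\varepsilon\alpha P$$

with a constant $C_1\ge1$ depending only on $\beta$. We choose $\varepsilon=1/(6C_1)$ and obtain

$$f(y)\le f(a_N)+\sigma g(a_N)^T(y-a_N). \tag{27}$$

*Step 4. Interpolation.* We verify (17) with $L=O(\Lambda)$.

Suppose first that $u$ lies in group $j$ and $v$ in group $i\ne j$. Then

$$v-u=z_i-z_j+o(r_{ij}),\qquad g(u)=-G_j\bigl(e_j+\xi\nu+o(1)\bigr)$$

for a scalar $\xi=O(1)$. Since $\nu$ is orthogonal to $z_i-z_j$, Lemma 4.2 implies

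$$-g(u)^T(v-u)\ge\left(\tfrac15-o(1)\right)G_jr_{ij}\ge H/6. \tag{28}$$

The same lemma and $G_j\ge50$ give $\frac12\|v-u\|^2\le(\frac1{10}+o(1))G_jr_{ij}$. Also $f(v)-f(u)=O(\alpha P)=o(H)$. Using the first inequality in (28), we conclude that

$$B(u,v)\ge\left(\tfrac1{10}-o(1)\right)G_jr_{ij}\ge\frac H{20}=\frac{P^2}{20\Lambda}.$$

The numerator in (17) is $O(P^2)$, so these pairs satisfy (17) with $L=O(\Lambda)$.

For the pairs $\{z_0,y\}$ and $\{p_j,a_j\}$, the data come from a single quadratic with identity Hessian. Both sides of (17) then vanish.

For the remaining pairs inside a group $j\ge1$, direct substitution gives Table 2.

**Table 2.** The quotients $B(u,v)/(G_jh_j)$, up to terms $o(1)$.

| | $v=z$ | $v\in\{p,a\}$ | $v=q$ |
|---|---|---|---|
| $u=z$ | – | $1/2$ | $2\lambda$ |
| $u\in\{p,a\}$ | $1/2$ | – | $\lambda+1/2$ |
| $u=q$ | $2\lambda/(\lambda-1)$ | $1/2$ | – |

By (22), these pairs satisfy $B(u,v)\ge G_jh_j/3\ge\beta G_j^2/(9\Lambda)$. The numerator in (17) is $O(G_j^2)$, so $L=O(\Lambda)$ again suffices.

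Proposition 4.1 and Lemma 4.1 now extend the data to a $C^\infty$ function $f\in\mathcal F_{1/2,\,O(\Lambda)}$. Since

$$\Lambda=\frac1\varepsilon\left(\frac{\sqrt N\,\theta^{1/3}}\alpha+\frac{\theta^{5/3}}{\alpha^2}\right)$$

and $\theta\le2\tau/\varepsilon$, the bound (18) holds.

*Step 5. Verification of the line searches.* Start *HSM* at $a_N$, with initial acceleration parameter $1$. We show that it follows the cycle

$$a_N\to z_0\to z_1\to p_1\to a_1\to\cdots\to z_N\to p_N\to a_N.$$

The acceleration parameters along this path are given by (25) and (26). We apply Remark 2.1 to each type of step.

At $z_j$, $j\ge1$, the parameter is $\hat\gamma_j$. By (22), the enlarged step for $t_j'$ ends at $p_j$. This point passes the test because $\frac32\ge2\sigma$. The trial point for $t_j'/\beta$ is $q_j$, which fails because $f(q_j)=f(z_j)$.

At $p_j$ the parameter is $G_j/(2h_j)$, so the enlarged step for $t=1$ ends at $a_j$. This point passes the test because $h'\le G'$ and $\sigma<1/2$.

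At $a_j$ the parameter is $1$ for $j\ge1$, and it is $\gamma$ for $j=0$. By (24) and the definition of $G_j$, the enlarged step for $t_j$ ends at $z_{j+1}$. For $j<N$, this point passes the test by (23). For $j=N$, the trial point $y$ passes by (27). The trial point for $t_j/\beta$ is $z_{j+1}+(\lambda-1)(z_{j+1}-a_j)$. By convexity and (28), the value there is at least

$$f(z_{j+1})+(\lambda-1)\,g(z_{j+1})^T(z_{j+1}-a_j)\ge f(z_{j+1})+(\lambda-1)H/6.$$

This exceeds $f(a_j)$, since all prescribed values are $o(H)$. Hence that trial point fails.

After $3N+1$ steps the method is again at $a_N$ with acceleration parameter $1$, so the orbit is periodic. ■

### 4.3. The critical condition number

Theorems 3.1 and 4.1 give the following two-sided estimate.

**Corollary 4.1:** *Fix $\beta$, and let $\alpha,\sigma$ satisfy the assumptions of Theorem 4.1. Then*

$$(\beta/560)^2\,\Phi\le\kappa^*\le C_\beta\,\Phi\,\sqrt{1+\max\{0,\ln(\sigma/\alpha)\}},$$

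*where $C_\beta$ depends only on $\beta$. The square root can be omitted if $\alpha\ge\sigma$ or $\alpha\le\sigma^{4/3}/\sqrt{\ln(1/\sigma)}$.*

**Proof:** Both $\tau^{1/3}/\alpha$ and $\tau^{5/3}/\alpha^2$ are at most $\Phi$, and $N=O(1+\max\{0,\ln(\sigma/\alpha)\})$. This gives the displayed bounds and settles the case $\alpha\ge\sigma$.

In the last case, put $\zeta=\sigma^{4/3}/\alpha\ge\sqrt{\ln(1/\sigma)}$. Then $N=O(\ln(1/\sigma)+\ln\zeta)=O(\zeta^2)$. Hence the first term in (18) is $O(\sigma^{5/3}/\alpha^2)$. ■

## 5. Numerical examples

The constants in Theorem 4.1 are not explicit. We therefore treat separately the values $\sigma=10^{-4}$, $\beta=0.8$ and $\alpha=0.1$ used in [7]. Consider

$$f(x)=\tfrac12x^2+\tfrac K2\max\{b-x,0\}^2,\qquad x\in\mathbb R,$$

whose condition number is $1+K$.

We look for a cycle $1\to u\to v\to1$ with $u<b<1<v$. Put $E=K(b-u)^2$ and $Q=K(b-u)$. Then

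$$f'(u)=u-Q,\qquad \Gamma(v,1)=1,\qquad \Gamma(1,u)=1+\frac E{(1-u)^2},\qquad \Gamma(u,v)=1+\frac{2Q(v-u)-E}{(v-u)^2}.$$

If $t=1$ is accepted at $u$ and at $v$, the steps $u\to v\to1$ occur exactly when

$$c(1)(Q-u)=(v-u)\,\Gamma(1,u),\qquad c(1)\,v=(v-1)\,\Gamma(u,v). \tag{29}$$

For given $u$ and $v$, this is a linear system in $E$ and $Q$. Its exact solution defines $K=Q^2/E$ and $b=u+E/Q$.

**Example 5.1:** For *MSM*, take $u=0.072$ and $v=11/9$. The system (29) gives $E\approx1.5160$ and $Q\approx3.2470$, so $K\approx6.9546$ and $b\approx0.5389$. At $x_0=1$ the line search returns $t=0.8$. The enlarged step has length $0.928$ and ends at $u$.

**Example 5.2:** For *HSM*, take $u=-0.1$ and $v=1.352$. The system (29) gives $E\approx1.5020$ and $Q\approx2.8586$, so $K\approx5.4403$ and $b\approx0.4254$. Every line search returns $t=1$, and the step from $x_0=1$ ends at $u$. Since *HSM* and *HMSM* coincide when $t=1$, this is also a cycle of *HMSM*.

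Table 3 lists all the tests. The decrease required by (6) is below $4\cdot10^{-4}$ in every row, so rounding affects none of the decisions.

**Table 3.** The line searches in Examples 5.1 and 5.2.

| Method | $x_k$ | $f(x_k)$ | $t$ | Trial point | Trial value | Outcome |
|---|---|---|---|---|---|---|
| *MSM* | $1$ | 0.5000 | 1 | $0$ | 1.0098 | rejected |
| | $1$ | 0.5000 | 0.8 | $0.2$ | 0.4193 | $x_{k+1}=0.072$ |
| | $0.072$ | 0.7606 | 1 | $11/9$ | 0.7469 | $x_{k+1}=11/9$ |
| | $11/9$ | 0.7469 | 1 | $1$ | 0.5000 | $x_{k+1}=1$ |
| *HSM*, *HMSM* | $1$ | 0.5000 | 1 | $0$ | 0.4924 | $x_{k+1}=-0.1$ |
| | $-0.1$ | 0.7560 | 1 | $1.22$ | 0.7442 | $x_{k+1}=1.352$ |
| | $1.352$ | 0.9140 | 1 | $1.032$ | 0.5325 | $x_{k+1}=1$ |

Applying Lemma 4.1 to the points in Table 3 gives $C^\infty$ functions with the same cycles. Their condition numbers are below $8$ and $6.5$, respectively.

## 6. Conclusion

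An untested enlargement of the backtracking step can destroy convergence on smooth strongly convex functions. Table 4 shows when this first happens for *HSM*. It assumes fixed $\beta$, sufficiently small $\alpha$ and $\sigma$, and unrestricted dimension.

**Table 4.** The order of the critical condition number.

| Range of $\alpha$ | Order of $\kappa^*$ |
|---|---|
| $\alpha\ge\sigma$ | $\alpha^{-2/3}$ |
| $\sigma^{4/3}/\sqrt{\ln(1/\sigma)}<\alpha<\sigma$ | between $\Phi$ and $\Phi\sqrt{1+\ln(\sigma/\alpha)}$ |
| $\sigma\exp(-\sigma^{-1/3})\le\alpha\le\sigma^{4/3}/\sqrt{\ln(1/\sigma)}$ | $\sigma^{5/3}\alpha^{-2}$ |

The authors of [7] asked what is gained by forming the step size as a product of several parameters. Theorem 3.1 and Remark 3.1 give one precise answer. Without the factor $\gamma_k^{-1}$, an enlargement with $\alpha\ge\sigma/(1-\sigma)$ fails on a quadratic with condition number one. With that factor, convergence persists up to condition numbers of order $\alpha^{-2/3}$, however small $\sigma$ is.

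We have not determined the exact order in the middle row of Table 4, or for parameters outside the range of Theorem 4.1. The constant in Theorem 3.1 is not optimized and gives no information at $\alpha=0.1$. The methods *MAGD*, *HAGD* and *HMAGD* of [7] use a different acceleration parameter and are not covered by this analysis.
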